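# An Approximation Scheme for Balanced 2-Clustering with Conditionally Optimal Dependence on the Covariance Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of Euclidean points into two clusters of prescribed cardinalities that minimizes the cardinality-weighted sum of squared distances to the cluster centers, one center being given. Three related problems, including 2-means with prescribed cardinalities, are treated together with it. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the covariance matrix of the input, normalized to sum to 1, and let $W(\varepsilon)=\max\{1,\max_i(\lambda_i/\varepsilon)^i\}$. We give a deterministic algorithm that, in any dimension, finds a $(1+\varepsilon)$-approximate solution in time polynomial in the input size and $W(\varepsilon/200)$. Assuming Gap-ETH, this is optimal, up to constant factors in the exponent and in the argument of $W$, on every class of inputs defined by efficiently computable positive upper bounds on $\lambda_2,\lambda_3,\dots$. Assuming ETH, a class defined by upper bounds on these eigenvalues has a fully polynomial-time approximation scheme if and only if the bounds force the rank to be bounded.

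**Keywords:** Euclidean space · Balanced clustering · Covariance spectrum · FPTAS · Exponential time hypothesis

## 1 Introduction

This paper deals with the approximability of a strongly NP-hard quadratic problem of splitting a finite set of points into two clusters. Kel'manov and Motkova [1] constructed a fully polynomial-time approximation scheme (FPTAS) for it in fixed dimension, and raised the question of which subclasses of the problem have an FPTAS.

In data analysis the dimension is often large, while the variances along the principal axes decrease quickly. It is natural to ask how much such a decrease helps. We answer this question, under standard complexity hypotheses, by an algorithm and a matching lower bound.

Section 2 states the problems and compares known and new results. Section 3 contains the statements on which the algorithm rests, and Sect. 4 contains the algorithm. The lower bounds are proved in Sect. 5.

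## 2 Problem Formulation, Related Problems, Known and New Results

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$-norm, and $\overline y(\mathcal C)$ for the centroid of $\mathcal C$. Input points may repeat and are identified with their indices, so a subset $\mathcal C$ has an indicator vector $1_{\mathcal C}\in\mathbb R^N$.

**Problem 1** (*Balanced variance-based 2-clustering with given center*). *Given* points $\mathcal Y=\{y_1,\dots,y_N\}$ in $\mathbb R^q$ and an integer $M$, $0<M<N$. *Find* $\mathcal C\subset\mathcal Y$ with $|\mathcal C|=M$ that minimizes

$$F(\mathcal C)=|\mathcal C|\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+|\mathcal Y\setminus\mathcal C|\sum_{y\in\mathcal Y\setminus\mathcal C}\|y\|^2 .$$

This is one of four problems with the constraint $|\mathcal C|=M$ and the objective

$$F(\mathcal C)=w_1\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2+w_2\sum_{y\in\mathcal Y\setminus\mathcal C}\|y-c\|^2. \tag{1}$$

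| Problem | $(w_1,w_2)$ | $c$ |
|---|---|---|
| 1 | $(M,N-M)$ | $0$ |
| 2 (*min-sum all-pairs 2-clustering*) | $(M,N-M)$ | $\overline y(\mathcal Y\setminus\mathcal C)$ |
| 3 (*2-means with given center*) | $(1,1)$ | $0$ |
| 4 (*2-means*) | $(1,1)$ | $\overline y(\mathcal Y\setminus\mathcal C)$ |

Problem 1 is strongly NP-hard and has no FPTAS unless P = NP [2]. The scheme of [1] takes $\mathcal O(qN^2(\sqrt{2q/\varepsilon}+1)^q)$ time. It was extended to arbitrary weights in [3], and a PTAS for unrestricted dimension was given in [4].

For min-sum $k$-clustering with free cardinalities there is a scheme whose running time is almost linear in the input size and exponential in $(k/\varepsilon)^{\mathcal O(1)}$ [5]. For $k$-means, with or without cardinality constraints, the corresponding factor is $2^{\tilde{\mathcal O}(k/\varepsilon)}$ [6,7], and projection onto $\mathcal O(k/\varepsilon)$ principal axes loses only a factor $1+\varepsilon$ [8]. Nearly matching conditional lower bounds are known for $k$-means with a growing number of clusters [9,10]. Exact 2-means is W[1]-hard with respect to the dimension [11]. These bounds are worst-case over the spectrum of the data.

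Let $G$ be the Gram matrix of the centered points $y_i-\overline y(\mathcal Y)$, and let $V$ be its trace. We assume $V>0$, as otherwise all feasible partitions have the same cost. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $G/V$, followed by zeros, and let $v_1,\dots,v_N$ be corresponding orthonormal eigenvectors. Thus $\lambda_i$ is the share of the total variance along the $i$-th principal axis, and $\lambda_i\le1/i$. Put

$$W(\varepsilon)=\max\Big\{1,\ \max_{i\ge1}\,(\lambda_i/\varepsilon)^i\Big\}. \tag{2}$$

A *profile* is a sequence $\Lambda$ with $1=\Lambda_1\ge\Lambda_2\ge\dots\ge0$ and $\Lambda_i\le1/i$. The class $\mathcal K(\Lambda)$ consists of the inputs, of all dimensions, with $\lambda_i\le\Lambda_i$ for all $i$. Any system of upper bounds on $\lambda_2,\lambda_3,\dots$ is equivalent to a profile. Define $W_\Lambda$ by (2) with $\Lambda_i$ in place of $\lambda_i$. A profile is *efficiently computable* if the inequality $\Lambda_i\ge1/l$ can be tested in time polynomial in the integers $i$ and $l$.

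For each of Problems 1–4 we prove the following, where $|I|$ is the input size.

- A $(1+\varepsilon)$-approximate solution can be found in time polynomial in $|I|$ and $W(\varepsilon/200)$ (Theorem 1).
- Under Gap-ETH there are constants $c_1,c_2>0$ such that time $(|I|/\varepsilon)^{\mathcal O(1)}W_\Lambda(c_1\varepsilon)^{c_2}$ does not suffice on $\mathcal K(\Lambda)$ for any efficiently computable profile with positive terms (Theorem 2).
- Under ETH, $\mathcal K(\Lambda)$ has an FPTAS if and only if some $\Lambda_i$ is zero (Theorem 3).

In particular, under Gap-ETH the best possible dependence on $\varepsilon$ is as follows.

| Class of inputs | Factor multiplying a polynomial in the input size |
|---|---|
| all inputs | $2^{\Theta(1/\varepsilon)}$ |
| $\lambda_i\le i^{-\alpha}$, for a fixed rational $\alpha>1$ | $2^{\Theta(\varepsilon^{-1/\alpha})}$ |
| $\lambda_i\le2^{1-i}$ | $2^{\Theta(\log^2(1/\varepsilon))}$ |

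As in [1], we fix a grid node to make the objective linear in the cluster. Searching a grid in the leading eigenspace is also a known device [12]. A full search, however, is too slow for Theorem 1 (see Remark 2). The main new step is to show that principal axes with very different variances interact weakly, so that they can be processed in turn by dynamic programming.

## 3 Foundations of the Algorithm

Put $m=M(N-M)/N$, and let $Q(\mathcal C)$ be the objective of Problem 4.

**Lemma 1.** *For each of Problems 1–4 there are an explicit affine function $\ell$ and a number $\kappa\ge w_1/M$ such that, whenever $|\mathcal C|=M$,*

$$F(\mathcal C)=\ell(1_{\mathcal C})-\kappa\langle1_{\mathcal C},G1_{\mathcal C}\rangle,\qquad \kappa mQ(\mathcal C)\le2F(\mathcal C).$$

*Moreover, $Q(\mathcal C)=V-\langle1_{\mathcal C},G1_{\mathcal C}\rangle/m$.*

*Proof.* Let $s=\sum_{y\in\mathcal C}(y-\overline y(\mathcal Y))$, so that $\|s\|^2=\langle1_{\mathcal C},G1_{\mathcal C}\rangle$. Then

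$$\sum_{y\in\mathcal C}\|y-\overline y(\mathcal C)\|^2=\sum_{y\in\mathcal C}\|y-\overline y(\mathcal Y)\|^2-\frac{\|s\|^2}{M},$$

and the same holds for $\mathcal Y\setminus\mathcal C$ with $N-M$ in place of $M$. This gives both identities, with $\kappa=w_1/M$ in Problems 1 and 3, and $\kappa=w_1/M+w_2/(N-M)$ in Problems 2 and 4. In all cases $\kappa m\le2\min\{w_1,w_2\}$ and $F\ge\min\{w_1,w_2\}\,Q$. □

Let $\mathcal C^+$ and $\mathcal C^-$ consist of the $M$ points with the largest entries of $v_1$ and of $-v_1$, respectively. The next lemma is a variant of a stability argument of Meilă [13].

**Lemma 2.** *If $|\mathcal C|=M$, then some $A\in\{\mathcal C^+,\mathcal C^-\}$ satisfies*

$$\kappa V\,|\mathcal C\triangle A|\le32F(\mathcal C).$$

*Proof.* The vector $\omega=(1_{\mathcal C}-\frac MN1_{\mathcal Y})/\sqrt m$ has unit length. Put $a=\langle\omega,v_1\rangle$. Since $G1_{\mathcal Y}=0$, $\lambda_1\le1$ and $\lambda_2\le1/2$,

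$$Q(\mathcal C)/V\ge1-\lambda_1a^2-\lambda_2(1-a^2)\ge(1-a^2)/2 .$$

Let $z=\frac MN1_{\mathcal Y}\pm\sqrt m\,v_1$, with the sign of $a$. By Lemma 1,

$$\|1_{\mathcal C}-z\|^2=2m(1-|a|)\le\frac{4mQ(\mathcal C)}V\le\frac{8F(\mathcal C)}{\kappa V}.$$

Take $A=\mathcal C^\pm$ with the same sign. Among the indicators of $M$-element sets, $1_A$ is nearest to $z$. Hence $|\mathcal C\triangle A|=\|1_{\mathcal C}-1_A\|^2\le4\|1_{\mathcal C}-z\|^2$. □

For the rest of this section fix $A\in\{\mathcal C^+,\mathcal C^-\}$, $B=\mathcal Y\setminus A$, an even $k$ with $2\le k\le2\min\{M,N-M\}$, and $\delta\in(0,1)$. Write $W=W(\delta)$. Call a set $D$ *feasible* if $|D\cap A|=|D\cap B|=k/2$.

Let $u_i$ be $v_i$ with the signs of its entries on $A$ reversed. The vectors $u_i$ are orthonormal. By Lemma 1, for an explicit $b\in\mathbb R^N$ and all feasible $D$,

$$F(A\triangle D)=F(A)-\kappa Vf(D),\qquad f(D)=\langle b,1_D\rangle+\sum_i\lambda_i\langle u_i,1_D\rangle^2. \tag{3}$$

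In view of Lemma 2, our task is to maximize $f$ with additive error $\mathcal O(\delta k)$.

Put $T_0=4$ and $T_j=T_{j-1}^2$, so that $\sum_{j\ge1}1/T_j<1/15$. For $j\ge1$ define the *block*

$$I_j=\{i:\ \delta T_{j-1}<\lambda_i\le\delta T_j\}.$$

Let $J$ be the index of the last nonempty block, with $J=0$ if there is none. Put $r_j=|I_j|$ and $R_j=r_j+\dots+r_J$. For $1\le j\le J$ we have $R_j\ge1$ and $\lambda_{R_j}>\delta T_{j-1}$. Therefore

$$T_j^{R_j}\le W^2. \tag{4}$$

Let $\mathcal G_j$ be the set of points of the unit ball of $\mathbb R^{I_j}$ whose coordinates are multiples of $1/(T_j\sqrt{r_j})$. For an empty block, $\mathcal G_j$ is a single point. The volume of the $r$-dimensional unit ball is at most $(2\pi e/r)^{r/2}$, so $|\mathcal G_j|\le(5T_j)^{r_j}$. For $x\in\mathcal G_j$ put

$$\psi_j(x)=2\sqrt k\sum_{i\in I_j}\lambda_ix_iu_i,\qquad p_j(x)=k\sum_{i\in I_j}\lambda_ix_i^2 .$$

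Then

$$\|\psi_j(x)\|\le2\sqrt k\,\delta T_j. \tag{5}$$

For $\mathbf x=(x^1,\dots,x^J)\in\mathcal G_1\times\dots\times\mathcal G_J$ define

$$g(D,\mathbf x)=\Big\langle b+\sum_j\psi_j(x^j),1_D\Big\rangle-\sum_jp_j(x^j). \tag{6}$$

**Lemma 3.** *Let $D$ be feasible. Then $g(D,\mathbf x)\le f(D)$ for every $\mathbf x$, and $g(D,\mathbf x)\ge f(D)-(4+\frac1{15})\delta k$ for some $\mathbf x$.*

*Proof.* Put $\xi_i=\langle u_i,1_D\rangle/\sqrt k$. Then $\sum_i\xi_i^2\le1$ and

$$f(D)-g(D,\mathbf x)=k\sum_j\sum_{i\in I_j}\lambda_i(x^j_i-\xi_i)^2+k\sum_{i:\,\lambda_i\le4\delta}\lambda_i\xi_i^2\ \ge0 .$$

The last term is at most $4\delta k$. Rounding $(\xi_i)_{i\in I_j}$ towards zero gives a node of $\mathcal G_j$ at distance at most $1/T_j$. With this node, block $j$ contributes at most $\delta k/T_j$. □

Next we show that each $\psi_j(x)$ is negligible outside a small set of points, and that few such sets serve the whole grid. The volume argument is of the kind used for subspaces of $L_p$ in [14].

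**Lemma 4.** *In time polynomial in $N$ and $|\mathcal G_j|$, one can split $\mathcal G_j$ into at most $4^{r_j}$ groups and assign to each group a set $Z\subseteq\mathcal Y$ with $|Z|\le2kT_j^8$, so that the following holds. For every $x$ in the group and every $E\subseteq\mathcal Y\setminus Z$ with $|E|\le k$,*

$$\sum_{y\in E}|\psi_j(x)_y|\le10\,\delta k/T_j .$$

*Proof.* Write $r=r_j$ and $T=T_j$. If $r=0$, take $Z=\emptyset$. Otherwise put $\mu_y=\frac1r\sum_{i\in I_j}(u_i)_y^2$, so that $\sum_y\mu_y=1$. On the span of the vectors $u_i$, $i\in I_j$, define the norm

$$\|z\|_*=\Big(\sum_{y:\,\mu_y>0}z_y^4/\mu_y\Big)^{1/4}.$$

Vectors of this span vanish wherever $\mu_y=0$.

Let $\mathcal B$ be the Euclidean unit ball of the span. For $z$ uniform in $\mathcal B$,

$$\mathbb E\,z_y^4=\frac{3(r\mu_y)^2}{(r+2)(r+4)}\le3\mu_y^2 ,$$

and so $\mathbb E\|z\|_*^4\le3$. By Markov's inequality, $\mathcal B'=\{z\in\mathcal B:\|z\|_*\le2\}$ has at least half of the volume of $\mathcal B$.

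By (5), the vectors $\psi_j(x)/(2\sqrt k\delta T)$, $x\in\mathcal G_j$, lie in $\mathcal B$. Choose among them greedily a maximal family of representatives at pairwise $\|\cdot\|_*$-distances greater than 4. The translates of $\mathcal B'$ by the representatives are disjoint and lie in $2\mathcal B$. Hence there are at most $2^{r+1}\le4^r$ representatives. Form the groups by attaching each vector to a representative within distance 4. For a representative $z'$ put

$$Z=\{y:\ (z'_y)^2>T^{-8}/k\ \text{ or }\ \mu_y>T^{-8}/k\}.$$

Then $|Z|\le2kT^8$. If $z$ is attached to $z'$, Hölder's inequality gives

$$\sum_{y\in E}|z_y|\le\sum_{y\in E}|z'_y|+\|z-z'\|_*\Big(\sum_{y\in E}\mu_y^{1/3}\Big)^{3/4}\le\frac{\sqrt k}{T^4}+\frac{4\sqrt k}{T^2}\le\frac{5\sqrt k}{T^2}.$$

Multiplying by $2\sqrt k\delta T$ proves the claim. □

Fix one group in each grid $\mathcal G_j$, with its set $Z_j$. From now on, nodes are taken from these groups only. Put $U_0=\emptyset$ and $U_j=Z_1\cup\dots\cup Z_j$, so that $|U_j|\le3kT_j^8$. Let $\tilde\psi_j(x)$ be $\psi_j(x)$ with its entries outside $U_j$ replaced by zeros. Define $h(D,\mathbf x)$ by (6) with $\tilde\psi_j$ in place of $\psi_j$. By Lemma 4, every feasible $D$ satisfies

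$$|h(D,\mathbf x)-g(D,\mathbf x)|\le\tfrac23\delta k. \tag{7}$$

We shall maximize $h$ by choosing $x^J,x^{J-1},\dots,x^1$ in this order. A *state* $S$ *of level* $j$ consists of nodes $x^{j+1},\dots,x^J$ and a set $E\subseteq\mathcal Y\setminus U_j$ that can be extended to a feasible set by points of $U_j$. Its *type* is $(|E\cap A|,|E\cap B|)$.

A *completion* of $S$ consists of nodes $x^1,\dots,x^j$ and a set $D'\subseteq U_j$ such that $E\cup D'$ is feasible. States of the same level and type have the same completions. Let $\operatorname{opt}(S)$ be the maximum of $h$ over the completions of $S$.

The vector $\chi=\sum_{i\le j}\tilde\psi_i(x^i)$ is supported on $U_j$, and $\|\chi\|\le3\sqrt k\,\delta T_j$ by (5). The value of $h$ on a completion is thus

$$c_S+\langle\varphi_S+\chi,1_{D'}\rangle-\sum_{i\le j}p_i(x^i),$$

where $c_S$ depends only on $S$, and $\varphi_S$ is the restriction of $b+\sum_{i>j}\psi_i(x^i)$ to $U_j$.

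Let $D_S$ maximize $\langle\varphi_S,1_{D'}\rangle$ over the admissible sets $D'$. It takes the required numbers of largest entries from $U_j\cap A$ and from $U_j\cap B$. Subtract from $\varphi_S$ one constant on $A$ and another on $B$, so that it becomes nonnegative on $D_S$ and nonpositive elsewhere. Since $|D'\cap A|$ and $|D'\cap B|$ are fixed, this is compensated by a change of $c_S$. Below, $\varphi_S$ and $c_S$ are normalized in this way.

Put $\operatorname{val}(S)=c_S+\langle\varphi_S,1_{D_S}\rangle$ and

$$\operatorname{loss}(\varphi,D')=\sum_{y\in D'}\max\{-\varphi_y,0\}+\sum_{y\in U_j\setminus D'}\max\{\varphi_y,0\}.$$

The value of $h$ on a completion becomes

$$\operatorname{val}(S)-\operatorname{loss}(\varphi_S,D')+\langle\chi,1_{D'}\rangle-\sum_{i\le j}p_i(x^i). \tag{8}$$

The *signature* $\hat\varphi_S$ is obtained by clipping each entry of $\varphi_S$ to $[-H_j,H_j]$, where $H_j=5\delta T_j^3$.

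**Lemma 5.** *Let $S$ and $S'$ be states of the same level $j\ge1$ and the same type. If $\operatorname{val}(S')\ge\operatorname{val}(S)$ and $\|\hat\varphi_S-\hat\varphi_{S'}\|_1\le\delta k/T_j$, then*

$$\operatorname{opt}(S')\ge\operatorname{opt}(S)-2\delta k/T_j .$$

*Proof.* Take an optimal completion of $S$, with set $D'$ and vector $\chi$. Clipping does not increase the loss, and the loss is 1-Lipschitz in $\|\cdot\|_1$. Hence

$$\operatorname{loss}(\hat\varphi_{S'},D')\le\operatorname{loss}(\varphi_S,D')+\delta k/T_j. \tag{9}$$

Match the points $y\in D'\setminus D_{S'}$ with the points $y'\in D_{S'}\setminus D'$, separately within $A$ and within $B$. Then

$$\langle\chi,1_{D'}\rangle-\operatorname{loss}(\hat\varphi_{S'},D')=\langle\chi,1_{D_{S'}}\rangle+\sum_{(y,y')}\big(\chi_y-\chi_{y'}-|(\hat\varphi_{S'})_y|-|(\hat\varphi_{S'})_{y'}|\big).$$

For every pair in which at least one entry of $\varphi_{S'}$ was clipped, replace $y$ by $y'$ in $D'$. This deletes from the sum a term that is at most

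$$|\chi_y|+|\chi_{y'}|-H_j\le\frac{(|\chi_y|+|\chi_{y'}|)^2}{4H_j}\le\frac{\chi_y^2+\chi_{y'}^2}{2H_j}.$$

The total decrease is at most $\|\chi\|^2/(2H_j)\le\delta k/T_j$.

The resulting set $D''$ is admissible, and $\operatorname{loss}(\hat\varphi_{S'},D'')=\operatorname{loss}(\varphi_{S'},D'')$. Complete $S'$ by $D''$ and the same nodes $x^1,\dots,x^j$. The claim follows from (8) and (9). □

**Lemma 6.** *Any family of states of level $j\ge1$ whose signatures are at pairwise $\ell_1$-distances greater than $\delta k/T_j$ has at most $W^{\mathcal O(1)}$ members.*

*Proof.* We use Haussler's packing theorem [15]. Let a class of $[0,1]$-valued functions on a probability space have pseudo-dimension at most $d$. Then any subfamily with pairwise $L_1$-distances greater than $\eta$, where $0<\eta\le1$, has at most $e(d+1)(2e/\eta)^d$ members. Recall also that a $d$-dimensional affine space of functions has pseudo-dimension at most $d$, and that composition with a fixed nondecreasing function does not increase the pseudo-dimension.

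We may assume $U_j\neq\emptyset$. All vectors $\varphi_S$ lie in the restriction to $U_j$ of

$$b+\operatorname{span}\big(\{1_A,1_B\}\cup\{u_i:\ i\in I_{j+1}\cup\dots\cup I_J\}\big).$$

So we can take $d=R_j+2\le3R_j$. Rescale the signatures to $[0,1]$ and use the uniform measure on $U_j$. Their pairwise distances exceed

$$\frac{\delta k/T_j}{2H_j|U_j|}\ge\frac1{30\,T_j^{12}} .$$

The family therefore has $T_j^{\mathcal O(R_j)}$ members, and (4) applies. □

## 4 Approximation Algorithm

The algorithm starts from a partition along the first principal axis and tries every number of points to be exchanged. It then treats the blocks of eigenvalues from the largest to the smallest. Before each block it discards the states that are dominated in the sense of Lemma 5. As a result, the sizes of the grids $\mathcal G_j$ are never multiplied together over all blocks.

**Algorithm $\mathcal A$.**

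*Input:* $\mathcal Y$, $M$, and $\varepsilon\in(0,1)$.

**Step 1.** Put $\delta=\varepsilon/200$. Diagonalize $G$, and make $\mathcal C^+$ and $\mathcal C^-$ the first candidates.

Carry out Steps 2–5 for each $A\in\{\mathcal C^+,\mathcal C^-\}$ and each even $k$ with $2\le k\le2\min\{M,N-M\}$.

**Step 2.** Construct the grids $\mathcal G_j$ and split them into groups by Lemma 4. Carry out Steps 3–5 for each choice of one group in every grid.

**Step 3.** For each possible type, form one state of level $J$ by taking the points with the largest entries of $b$ in $A\setminus U_J$ and in $B\setminus U_J$.

**Step 4.** For $j=J,\dots,1$ do the following.

(a) Scan the states of level $j$ in order of nonincreasing $\operatorname{val}$. Keep a state if its signature is at $\ell_1$-distance greater than $\delta k/T_j$ from the signatures of all previously kept states of its type.

(b) Extend each kept state $S$ to states of level $j-1$. Try every $x^j$ in the chosen group, and all admissible numbers of points to be taken from $(U_j\setminus U_{j-1})\cap A$ and $(U_j\setminus U_{j-1})\cap B$. In each of these two sets, take the points with the largest entries of $\varphi_S+\psi_j(x^j)$.

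**Step 5.** For each state of level 0, with feasible set $D$, add $A\triangle D$ to the candidates.

**Step 6.** Choose a candidate $\mathcal C_{\mathcal A}$ with the smallest value of $F$.

*Output:* $\mathcal C_{\mathcal A}$.

**Theorem 1.** *For each of Problems 1–4 and every $\varepsilon\in(0,1)$, Algorithm $\mathcal A$ finds a $(1+\varepsilon)$-approximate solution in time $(qN)^{\mathcal O(1)}\,W(\varepsilon/200)^{\mathcal O(1)}$. The constants in the exponents are absolute.*

*Proof.* We first estimate the error. Let $\mathcal C^*$ be optimal, and choose $A$ for it by Lemma 2. Put $D^*=\mathcal C^*\triangle A$ and $k=|D^*|$. If $k=0$, then $\mathcal C^*$ is a candidate. Otherwise, let $\mathbf x^*$ be given by Lemma 3 for $D^*$. Consider the iteration with these $A$ and $k$, and with the groups that contain the nodes of $\mathbf x^*$.

All vectors $\tilde\psi_j$ vanish outside $U_J$. Hence some state formed at Step 3 has $\operatorname{opt}$ equal to the maximum of $h$. Similarly, $\tilde\psi_1,\dots,\tilde\psi_{j-1}$ vanish outside $U_{j-1}$, so Step 4(b) preserves the largest value of $\operatorname{opt}$. By Lemma 5, Step 4(a) decreases this value by at most $2\delta k/T_j$. Thus some state $(D,\mathbf x)$ of level 0 satisfies

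$$h(D,\mathbf x)\ge h(D^*,\mathbf x^*)-\tfrac2{15}\delta k .$$

Lemma 3 and two applications of (7) give

$$f(D)\ge f(D^*)-\big(4+\tfrac1{15}+\tfrac43+\tfrac2{15}\big)\delta k\ge f(D^*)-6\delta k .$$

By (3) and Lemma 2,

$$F(\mathcal C_{\mathcal A})\le F(\mathcal C^*)+6\delta\kappa Vk\le(1+192\,\delta)F(\mathcal C^*)\le(1+\varepsilon)F(\mathcal C^*).$$

We now estimate the time. There are at most $N$ pairs $(A,k)$. By (4), there are at most $4^{R_1}\le W$ choices of groups, each grid has $W^{\mathcal O(1)}$ nodes, and $J\le W^2$. By Lemma 6, at most $(N+1)^2W^{\mathcal O(1)}$ states survive Step 4(a), and each has at most $(N+1)^2|\mathcal G_j|$ extensions. Forming a state or comparing two states takes time polynomial in $N$. □

*Remark 1.* We have counted operations on real numbers, with exact diagonalization. For rational input it suffices to use rational eigenvalues and rational orthonormal eigenvectors of a positive semidefinite matrix within spectral distance $\zeta$ of $G/V$. This changes $f$ by at most $\zeta k$ and adds $\mathcal O(\zeta N)$ to the bound on $k$ in Lemma 2. If $\zeta$ is a small constant multiple of $\varepsilon/N$, the gap between 192 and 200 absorbs both errors. The grid steps can be reduced slightly to rational multiples of $1/\sqrt k$, after which all comparisons can be made in rational arithmetic. So the bit complexity is polynomial in $|I|$, $\log(1/\varepsilon)$ and $W(\varepsilon/200)$.

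*Remark 2.* A full grid search would not give Theorem 1. By volume, a $\sqrt\varepsilon$-net of the ellipsoid with semi-axes $\sqrt{\lambda_i}$ has at least $\prod_{\lambda_i>\varepsilon}(\lambda_i/\varepsilon)^{1/2}$ nodes. Take $\lambda_i=\varepsilon2^{q/i}$ for $i\le q$, with $\varepsilon$ chosen so that these numbers sum to 1. Then the product is $2^{\Omega(q\log q)}$, whereas $W(\varepsilon/200)\le400^q$.

*Remark 3.* Since $\lambda_i\le1/i$, we always have $W(\delta)\le e^{1/(e\delta)}$. The running time is therefore at most $(qN)^{\mathcal O(1)}2^{\mathcal O(1/\varepsilon)}$ on every input. By trying all $M$, Theorem 1 extends to free cardinalities, and in particular to ordinary 2-means.

## 5 Lower Bounds

The auxiliary notation of Sects. 3 and 4, apart from $\kappa$, is not used in this section.

A *$\Delta$-formula* is a 3-CNF formula in which each variable occurs in at most $\Delta$ clauses. We denote its number of variables by $n$. We use the following standard bounded-occurrence forms of two hypotheses.

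**ETH** [16]. For some $\Delta$ and $\beta>0$, satisfiability of $\Delta$-formulas cannot be decided in time $\mathcal O(2^{\beta n})$.

**Gap-ETH** [17,18]. For some $\Delta$ and $\beta,\gamma>0$, no $\mathcal O(2^{\beta n})$-time algorithm distinguishes satisfiable $\Delta$-formulas from those in which every assignment violates at least $\gamma n$ clauses.

Implied constants below may depend on $\Delta$. A *constraint* is a pair $(a,P)$, where $a\in\{-1,0,1\}^r$ is nonzero and $P\subset\mathbb Z$ is a finite set with $\min P=-\max P<0$. The *penalty* of a list of constraints at $x\in\mathbb R^r$ is

$$\Pi(x)=\sum_{(a,P)}\operatorname{dist}(\langle a,x\rangle,P)^2 .$$

**Lemma 7.** *Given a $\Delta$-formula and an integer $r$, $1\le r\le n$, one can construct in time $n^{\mathcal O(1)}2^{\mathcal O(n/r)}$ positive integers $d,X\le2^{\mathcal O(n/r)}$ and a list of constraints such that:*

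1. *$\sum aa^{\top}=d\cdot\mathrm{Id}$, and every set $P$ lies in $[-4X,4X]$;*
2. *if the formula is satisfiable, then $\min\Pi=0$;*
3. *if every assignment violates at least $t$ clauses, then $\min\Pi\ge t/4$.*

*Proof.* Split the variables into $r$ nonempty bundles of size at most $l=\lceil n/r\rceil$, one for each coordinate. A bundle shares clauses with at most $2\Delta l$ other bundles. Color the bundles with $2\Delta l+1$ colors so that bundles sharing a clause have different colors.

Number the pairs (color, string of $l$ bits) by $1,\dots,K$, where $K=(2\Delta l+1)2^l$. We use the standard encoding by power sums. Put $Y=3K^3+1$ and give pair number $i$ the *code* $2(i+Yi^2+Y^2i^3)$. Every assignment to a bundle, padded with zeros if necessary, thereby receives a code. Let $X$ be the largest code.

For a given $\rho\le3$, a sum of $\rho$ codes determines the first three power sums of their numbers, and hence the multiset of these numbers. Because the colors differ, the sum of the codes of the bundles meeting a clause determines the assignment to each of these bundles.

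For a clause that meets the bundles $j_1,\dots,j_\rho$, introduce the following constraints, where $e_j$ are the coordinate vectors.

- For each of these bundles $j$, take $a=e_j$. The set $P$ consists of $\pm4X$ and the codes of the assignments to bundle $j$.
- Take $a=e_{j_1}+\dots+e_{j_\rho}$. The set $P$ consists of $\pm4X$ and the sums of codes of those assignments to these bundles that satisfy the clause.
- Take each of the other $2^\rho-1$ vectors $\pm e_{j_1}\pm\dots\pm e_{j_\rho}$, with the set $P_0=\mathbb Z\cap[-3X,3X]$.

These constraints add $2^\rho+1\le9$ to the diagonal entries $j_1,\dots,j_\rho$ of $\sum aa^\top$, and nothing to the other entries. Put $d=9\Delta l$, and add copies of the constraints $(e_j,P_0)$ until all diagonal entries equal $d$. This proves statement 1. The vector of codes of a satisfying assignment has zero penalty, which proves statement 2.

For statement 3, take any $x$ and give each bundle $j$ an assignment whose code is nearest to $x_j$. Suppose that all distances in the constraints of some clause are less than $1/2$. The constraints with the set $P_0$ give $\sum_\nu|x_{j_\nu}|<3X+1/2$, so the elements $\pm4X$ play no role.

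Hence each $x_{j_\nu}$ is at distance less than $1/2$ from the chosen code. Also, $\sum_\nu x_{j_\nu}$ is at distance less than $1/2$ from the sum of codes of an assignment that satisfies the clause. The two sums of codes are even and differ by less than 2, so they are equal. Thus the chosen assignment satisfies the clause. Consequently, every violated clause contributes at least $1/4$ to $\Pi(x)$. □

**Lemma 8.** *There is a constant $c_0=c_0(\Delta)\ge1$ with the following property. Let a $\Delta$-formula, an integer $r$ with $1\le r\le n$, a number $t\ge1$, and an integer power of two $\lambda\le1/r$ be given. In time polynomial in $n$, $2^{n/r}$ and $\log(1/\lambda)$, one can construct an input in $\mathbb R^{r+1}$ with $M=N/2$ and $\lambda_2\le\lambda$. If*

$$\varepsilon\le\frac{\lambda t}{r}\,2^{-c_0n/r}, \tag{10}$$

*then any $(1+\varepsilon)$-approximate solution of any of Problems 1–4 on this input distinguishes, in polynomial time, a satisfiable formula from one in which every assignment violates at least $t$ clauses.*

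*Proof.* Take the constraints of Lemma 7. Comparing traces shows that there are at most $rd$ of them. For each constraint $(a,P)$ and each two consecutive elements $p<p'$ of $P$, create a *generator*

$$(g,\tau)=\Big(\frac{p'-p}2\,a,\ \frac{p'^2-p^2}4\Big).$$

For every real $\theta$,

$$\sum_{p<p'}(p'-p)\Big|\theta-\frac{p+p'}2\Big|=(\max P)^2+\max_{p\in P}\,(2p\theta-p^2),$$

where the sum runs over consecutive pairs. Indeed, both sides are piecewise linear with the same jumps of slope, and they agree for large $\theta$. The last maximum equals $\theta^2-\operatorname{dist}(\theta,P)^2$. Substitute $\theta=\langle a,x\rangle$ and sum over the constraints. With $K_0=\sum(\max P)^2$, we get

$$2\sum_{(g,\tau)}|\langle g,x\rangle-\tau|-d\|x\|^2=K_0-\Pi(x).$$

Write each absolute value as a maximum over a sign $s_g=\pm1$, and maximize over $x$. This yields

$$\max_s\Big(\Big\|\sum s_gg\Big\|^2-2d\sum s_g\tau\Big)=d\,(K_0-\min\Pi). \tag{11}$$

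One constraint gives at most $8X$ generators. For them, $\sum(p'-p)/2\le4X$ and $\sum|\tau|\le8X^2$. Hence there are at most $E=8Xrd$ generators in all, and

$$\sum gg^\top\preceq16X^2d\cdot\mathrm{Id},\qquad \Theta:=d\sum|\tau|\le8X^2rd^2. \tag{12}$$

Choose a positive integer $L$ with $2^{10}X^4rd^3/\lambda\le L^2\le2^{12}X^4rd^3/\lambda$. Since $\lambda\le1/r$, we have $\Theta^2/L^2\le d/16$.

The set $\mathcal Y$ consists of the pair of points $\pm(-d\tau/L,\,g)$ for each generator, and of $E$ copies of the pair $\pm(L/E,\,0)$. Its centroid is zero, and $N\le4E$.

We first check the spectrum. By eigenvalue interlacing and (12), the second eigenvalue of $\sum_{y\in\mathcal Y}yy^\top$ is at most $32X^2d$. Since $V\ge2L^2/E$,

$$\lambda_2\le128X^3rd^2/L^2\le\lambda .$$

Furthermore,

$$NV\le4E\Big(\frac{2L^2}E+\frac d8+32X^2rd\Big)=8L^2+4Xrd^2+2^{10}X^3r^2d^2\le10L^2. \tag{13}$$

Put $\Sigma(\mathcal C)=\|\sum_{y\in\mathcal C}y\|^2$, and let $\Sigma^*$ be its maximum over the sets with $|\mathcal C|=N/2$. Each pair $\pm y$ contributes $y$, $0$ or $-y$ to the sum. By convexity, the maximum is attained by taking exactly one point from each pair, with equal signs in the $E$ identical pairs. By symmetry, we may take this common sign to be positive. The first coordinate of the sum is then $L-\frac dL\sum s_g\tau$. From (11),

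$$0\le\Sigma^*-\big(L^2+dK_0-d\min\Pi\big)\le\Theta^2/L^2\le d/16. \tag{14}$$

In all four problems we now have $w_1=w_2$ and $F(\mathcal C)=w_1V-\kappa\Sigma(\mathcal C)$, where $w_1/\kappa\le N/2$. By (13), a $(1+\varepsilon)$-approximate solution $\mathcal C$ satisfies

$$\Sigma^*\ge\Sigma(\mathcal C)\ge\Sigma^*-\varepsilon NV/2\ge\Sigma^*-5\varepsilon L^2 .$$

Choose $c_0$ so that $2^{18}X^4d^2\le2^{c_0n/r}$. Then (10) gives $5\varepsilon L^2\le dt/8$.

By (14) and Lemma 7, a satisfiable formula gives $\Sigma(\mathcal C)\ge L^2+dK_0-dt/8$. If every assignment violates at least $t$ clauses, then $\Sigma(\mathcal C)\le L^2+dK_0-3dt/16$. These two ranges are disjoint. □

**Theorem 2.** *Assume Gap-ETH. There are constants $c_1,c_2>0$ such that the following holds for each of Problems 1–4 and every efficiently computable profile $\Lambda$ with all $\Lambda_i>0$. No algorithm finds $(1+\varepsilon)$-approximate solutions on $\mathcal K(\Lambda)$, for all $\varepsilon\in(0,1)$, in time*

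$$(|I|/\varepsilon)^{\mathcal O(1)}\,W_\Lambda(c_1\varepsilon)^{c_2}.$$

*This remains true for inputs with $M=N/2$.*

*Proof.* Take $\Delta,\beta,\gamma$ from Gap-ETH. We may assume that $\gamma<1$ is a power of two. Put $c_1=2^{c_0+2}/\gamma$ and $c_2=\beta/(4c_0)$, and suppose that such an algorithm exists.

Given a $\Delta$-formula with $n$ large, try $\varepsilon=1,\frac12,\frac14,\dots$ until, for some $r\le n$,

$$\lambda:=\frac\varepsilon\gamma\,2^{\lceil c_0n/r\rceil}\le\Lambda_{r+1}. \tag{15}$$

The value $\varepsilon=1$ fails. For each fixed $r$, positivity of $\Lambda_{r+1}$ shows that the search stops with $\log_2(1/\varepsilon)\le c_0n/r+\mathcal O_r(1)$. Hence $1/\varepsilon=2^{o(n)}$. Only values $\lambda\le1$ need to be tested, so the search takes time $2^{o(n)}$.

Apply Lemma 8 with the values $r$ and $\lambda$ found, and with $t=\gamma n$. We have $\lambda\le1/r$, and (10) holds because $t/r\ge\gamma$. The constructed input has rank at most $r+1$ and $\lambda_2\le\Lambda_{r+1}$, so it belongs to $\mathcal K(\Lambda)$. By (15), $2^{n/r}\le1/\varepsilon$. Thus the input has size $2^{o(n)}$ and is built in time $2^{o(n)}$.

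It remains to bound $W_\Lambda(c_1\varepsilon)$. Since (15) failed at $2\varepsilon$, every $r\le n$ satisfies

$$\frac{\Lambda_{r+1}}{c_1\varepsilon}<2^{c_0n/r-c_0}.$$

So the terms $(\Lambda_i/(c_1\varepsilon))^i$ with $2\le i\le n+1$ are at most $2^{2c_0n}$. The terms with $i>n+1$ are less than 1, by the case $r=n$ and monotonicity. The term with $i=1$ is $2^{o(n)}$.

The supposed algorithm therefore solves the gap problem in time $2^{\beta n/2+o(n)}$, a contradiction. □

The table in Sect. 2 follows from Theorems 1 and 2. For $\Lambda_i=i^{-\alpha}$ with $\alpha\ge1$, the maximum in (2) is attained near $i=\varepsilon^{-1/\alpha}/e$ and equals $2^{\Theta(\varepsilon^{-1/\alpha})}$. The case $\alpha=1$ is the class of all inputs. For $\Lambda_i=2^{1-i}$, it is attained near $i=\frac12\log_2(1/\varepsilon)$ and equals $2^{\Theta(\log^2(1/\varepsilon))}$.

**Theorem 3.** *Assume ETH, and let $\Lambda$ be any profile. Each of Problems 1–4 has an FPTAS on $\mathcal K(\Lambda)$ if and only if $\Lambda_i=0$ for some $i$.*

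*Proof.* If $\Lambda_i=0$, then $W(\varepsilon/200)\le(200/\varepsilon)^{i-1}$ on $\mathcal K(\Lambda)$, and Algorithm $\mathcal A$ is an FPTAS.

Now let all $\Lambda_i$ be positive, and suppose that there is an FPTAS. Fix $r$ and a power of two $\lambda\le\Lambda_{r+1}$. Apply Lemma 8 with $t=1$ and $\varepsilon=(\lambda/r)2^{-\lceil c_0n/r\rceil}$. The constructed input lies in $\mathcal K(\Lambda)$. Hence satisfiability of $\Delta$-formulas can be decided in time $\mathcal O_r(n^{\mathcal O(1)}2^{Cn/r})$, where $C$ does not depend on $r$. For $r>C/\beta$ this contradicts ETH. □

## 6 Conclusion

We have constructed an approximation scheme, valid in any dimension, for balanced 2-clustering with a given center and for three related problems. Its running time is governed by $\max_i(\lambda_i/\varepsilon)^i$. Under Gap-ETH, this dependence is optimal up to constants for every efficiently computable profile with positive terms. Under ETH, bounded rank is the only condition expressible by a profile that yields an FPTAS.

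The constants in the exponent are not determined, and for fixed $q$ the explicit exponent $q/2$ of [1] is smaller than the one given by our analysis. The lower bounds use the cardinality constraint. Whether Theorem 1 is also optimal for every profile when the cardinalities are free remains open.
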